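# CONSENSUS ON FIXED CONNECTED GRAPHS WITH NOISY MEASUREMENTS: A SHORT CONVERGENCE PROOF FOR THE STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Manton proved that averaging with noisy measurements achieves mean square consensus on a fixed connected undirected graph. They assume square integrable initial states, independent zero mean noises with bounded variances, and step sizes in $[0,1]$ that are square summable but not summable. We derive this theorem from one inequality, obtained by expanding a square along each edge. The key step is to compare all future states with the present state of one agent, which gives the Cauchy property directly. The proof needs no matrices or eigenvalues, no estimate of products of step sizes, and no separate analysis of a network average. It holds for martingale difference noises with bounded conditional variances and for strongly connected balanced digraphs. The same inequality gives almost sure convergence and the leader following theorem of Huang and Manton.

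**Key words.** consensus problems, measurement noise, stochastic approximation, quasi-Fejér sequences, mean square convergence, almost sure convergence

**AMS subject classifications.** 93E03, 93E15, 62L20, 60G42

## 1. Introduction

Agreement by repeated local averaging is a basic mechanism in opinion pooling, distributed computation, and multiagent control [4, 16, 11]. When the exchanged states are corrupted by additive noise, averaging with constant weights no longer converges, because the network keeps accumulating errors along the direction of agreement [18]. Huang and Manton [9] showed that convergence is restored by a stochastic approximation step size $a_t\in[0,1]$ with $\sum a_t=\infty$ and $\sum a_t^2<\infty$. Their main result [9, Theorem 26] gives mean square consensus on any fixed connected undirected graph, for square integrable initial states and independent zero mean noises with bounded variances.

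The proof in [9] treats agreement and convergence separately. First, spectral comparisons between quadratic forms in the graph Laplacian give a recursion
$$V(t+1)\le (1-ca_t)V(t)+Ca_t^2 \tag{1}$$
for the mean disagreement $V$. Second, product estimates show that $V(t)\to0$. Third, a weighted average of the states is shown to be driven by the noise alone and to converge. The last two facts are then combined.

Much of the related work follows this division. Kar and Moura [12] use the second Laplacian eigenvalue for the disagreement and martingale convergence for the average. Chen et al. [2] use a Jordan decomposition and a Lyapunov equation, and the recent analysis of noisy population protocols in [6] also separates the disagreement from the mean. Other approaches use the ODE method [15], or reduce the problem to ergodicity of backward products of stochastic matrices, which must then be established [8]. Mean square and almost sure consensus on directed graphs were obtained in [10]. Several of these papers cover random or switching networks, which we do not consider.

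In this paper we give a proof that omits all three steps. We fix a time $s$ and measure the squared distance of all later states from the state of agent 1 at time $s$. In each iteration the expected distance gains at most $O(a_t^2)$ from the noise and loses a multiple of the current disagreement. The loss shows that the agents are nearly in agreement at *some* late time. The bound on the gain shows that they then stay near that value. This is the Cauchy criterion, and it yields agreement and convergence together.

The ingredients have precedents. The convexity identity and the factor $a_t(1-a_t)$ are classical for Krasnoselskii–Mann iterations [7]; see [1] for the stochastic version. The decrease of a weighted sum of squares under noise-free averaging is also well known; see, e.g., [13]. Our inequality is of the stochastic quasi-Fejér type [5, 3]. The closest work in method is that of Pischke and Powell [14], who use such inequalities with random reference points, measurable with respect to the past, to obtain convergence in mean and almost surely in metric spaces. We claim neither that principle nor the convergence statements as new. Our contribution is the direct edgewise proof of the consensus theorem, which invokes no result from these papers.

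Section 2 states the model. Section 3 proves mean square and strong consensus. Section 4 treats leader following, section 5 removes the balance condition, and section 6 concludes.

## 2. Formulation of the problem

Let $G=(\mathcal N,\mathcal E)$ be a digraph without loops on $\mathcal N=\{1,\dots,n\}$, $n\ge2$. Agent $i$ has the neighbor set $\mathcal N_i=\{k:(k,i)\in\mathcal E\}$. Write $d_i=|\mathcal N_i|$ and $m=|\mathcal E|=\sum_i d_i$. An undirected edge is counted as two opposite directed edges.

At time $t\ge0$, agent $i$ has the state $x_t^i\in\mathbb R$ and observes $x_t^k+w_t^{ik}$ for each $k\in\mathcal N_i$. The algorithm of [9] is
$$x_{t+1}^i=(1-a_t)x_t^i+\frac{a_t}{d_i}\sum_{k\in\mathcal N_i}\bigl(x_t^k+w_t^{ik}\bigr). \tag{2}$$
Our assumptions concern the noise, the step size, and the graph.

**(A1)** There are a filtration $\{\mathcal F_t,t\ge0\}$ and a constant $Q<\infty$ such that each $x_0^i$ is square integrable and $\mathcal F_0$-measurable, each $w_t^{ik}$ is $\mathcal F_{t+1}$-measurable, and
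$$E[w_t^{ik}\mid\mathcal F_t]=0,\qquad E[(w_t^{ik})^2\mid\mathcal F_t]\le Q.$$

**(A2)** The constants $a_t\in[0,1]$ satisfy $\sum_t a_t=\infty$ and $\sum_t a_t^2<\infty$.

**(A3)** $G$ is strongly connected and balanced. The latter means that each node $k$ is the initial node of exactly $d_k$ edges.

*Remark.* These assumptions hold in the setting of [9, Theorem 26]. The noises there are independent of each other and of the initial states, with zero means and bounded variances. Hence (A1) holds with $\mathcal F_t$ generated by the initial states and the noises before time $t$. The step size condition there is (A2), and a connected undirected graph satisfies (A3). The two-agent and strongly connected circulant models of [9] are also included. Indeed, in a circulant digraph all in-degrees and all out-degrees equal $m/n$.

We use the two notions of convergence from [9].

**Definition 1** (mean square consensus). *Mean square consensus holds if all states are square integrable and, for some random variable $x^*$, $E|x_t^i-x^*|^2\to0$ for every $i\in\mathcal N$.*

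**Definition 2** (strong consensus). *Strong consensus holds if, for some random variable $x^*$, $x_t^i\to x^*$ almost surely (a.s.) for every $i\in\mathcal N$.*

By (A1) and induction in (2), each $x_t^i$ is square integrable and $\mathcal F_t$-measurable.

## 3. Consensus on undirected graphs and balanced digraphs

The idea is already visible for two agents without noise. For any number $z$, one iteration of (2) reduces $(x_t^1-z)^2+(x_t^2-z)^2$ by exactly $2a_t(1-a_t)(x_t^1-x_t^2)^2$. The reduction does not depend on $z$, so we are free to take an earlier state as $z$.

### 3.1. The basic inequality

For a general network, define
$$S_t(z)=\sum_{i\in\mathcal N}d_i\,(x_t^i-z)^2,\qquad D_t=\sum_{(k,i)\in\mathcal E}(x_t^i-x_t^k)^2 .$$

**Lemma 3.** *Assume* (A1)–(A3). *If $z$ is square integrable and $\mathcal F_t$-measurable, then*
$$E[S_{t+1}(z)\mid\mathcal F_t]\le S_t(z)-a_t(1-a_t)D_t+mQa_t^2. \tag{3}$$

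*Proof.* Write $a=a_t$ and $u_i=x_t^i-z$. By (2), $x_{t+1}^i-z$ is the average of $(1-a)u_i+au_k+aw_t^{ik}$ over $k\in\mathcal N_i$. The square of an average is at most the average of the squares, and the cross terms with the noise have zero conditional mean. Hence
$$
\begin{aligned}
d_i\,E[(x_{t+1}^i-z)^2\mid\mathcal F_t]
&\le\sum_{k\in\mathcal N_i}\Bigl\{[(1-a)u_i+au_k]^2+Qa^2\Bigr\}\\
&=\sum_{k\in\mathcal N_i}\Bigl\{(1-a)u_i^2+au_k^2-a(1-a)(x_t^i-x_t^k)^2+Qa^2\Bigr\}.
\end{aligned}\tag{4}
$$
Now sum over $i$. Since $G$ is balanced, both $\sum_{(k,i)\in\mathcal E}u_i^2$ and $\sum_{(k,i)\in\mathcal E}u_k^2$ equal $S_t(z)$. This gives (3). ∎

### 3.2. Mean square consensus

The following theorem contains [9, Theorem 26].

**Theorem 4.** *If* (A1)–(A3) *hold, then the states generated by* (2) *reach mean square consensus.*

*Proof.* Every node $i\ne1$ is reached from node 1 by a path of fewer than $n$ distinct edges. The Cauchy–Schwarz inequality along this path gives $(x_s^i-x_s^1)^2\le nD_s$, so $S_s(x_s^1)\le mnD_s$. For $t\ge s$, we take $z=x_s^1$ in (3), take expectations, and sum over the times $s,\dots,t-1$. This yields
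$$ES_t(x_s^1)+\sum_{r=s}^{t-1}a_r(1-a_r)ED_r\;\le\;\delta_s:=mn\,ED_s+mQ\sum_{r\ge s}a_r^2. \tag{5}$$

We use the two terms on the left in turn. The second, with $s=0$, shows that $\sum_r a_r(1-a_r)ED_r<\infty$. Since $\sum_r a_r(1-a_r)=\infty$ by (A2), we have $\liminf_s ED_s=0$. The tail of $\sum_r a_r^2$ tends to zero, and therefore
$$\inf_{s\ge0}\delta_s=0. \tag{6}$$

The first term shows that $E|x_t^i-x_s^1|^2\le\delta_s$ for all $i$ and all $t\ge s$, because $d_i\ge1$. Hence
$$E|x_t^i-x_{t'}^j|^2\le4\delta_s\qquad\text{for all } i,j\in\mathcal N\text{ and } t,t'\ge s.$$
By (6), the $n$ state sequences are Cauchy in $L^2$ and have the same limit. ∎

### 3.3. Strong consensus

For sample path convergence we need one standard fact, Ville's maximal inequality [17]: if $\{Y_t,t\ge s\}$ is a nonnegative supermartingale and $\lambda>0$, then $P(\sup_{t\ge s}Y_t>\lambda)\le EY_s/\lambda$.

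**Theorem 5.** *If* (A1)–(A3) *hold, then the states generated by* (2) *reach strong consensus, with the same limit as in Theorem* 4.

*Proof.* Fix $s$. By (3),
$$Y_t=S_t(x_s^1)+mQ\sum_{r\ge t}a_r^2,\qquad t\ge s,$$
is a nonnegative supermartingale, and $EY_s\le\delta_s$. Let
$$\Delta=\lim_{T\to\infty}\ \sup_{t,t'\ge T}\ \max_{i,j}|x_t^i-x_{t'}^j|\in[0,\infty],$$
and let $\eta>0$. If $\sup_{t\ge s}Y_t\le\eta^2$, then all states from time $s$ onward lie within $\eta$ of $x_s^1$, so $\Delta\le2\eta$. Thus
$$P(\Delta>2\eta)\le\delta_s/\eta^2 .$$
Since $s$ and $\eta$ are arbitrary, (6) gives $\Delta=0$ a.s. The states therefore converge a.s. to a common finite limit, which must coincide with their $L^2$ limit. ∎

*Remark.* Theorems 4 and 5 also contain Theorems 8, 11, 17, and 21 of [9]. The power law bounds on $a_t$ used in the double array analysis of that paper are not needed.

## 4. Leader following

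Now let agent 1 be a leader. This means that $\mathcal N_1=\emptyset$ and $x_t^1\equiv\vartheta$, while the followers $i\ge2$ use (2). Under (A1), $\vartheta=x_0^1$ is square integrable and $\mathcal F_0$-measurable. The graph conditions of [9, Theorem 29] amount to the following.

**(A4)** The edges among the followers form a connected undirected graph, and some follower has the leader as a neighbor.

**Theorem 6.** *In the leader following model, assume* (A1), (A2), *and* (A4). *Then $x_t^i\to\vartheta$ in mean square and a.s. for every $i$.*

*Proof.* Define $S_t$ and $D_t$ as before, now with $d_1=0$. Take $z=\vartheta$, so that $u_1=0$ and (4) holds for each follower. By (A4), a follower $k$ is the initial node of at most $d_k$ edges. Hence
$$\sum_{(k,i)\in\mathcal E}u_k^2\le S_t(\vartheta)=\sum_{(k,i)\in\mathcal E}u_i^2 .$$
Summing (4) over the followers gives (3) for $z=\vartheta=x_s^1$, which is the only choice of $z$ used in Theorems 4 and 5.

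Those proofs use two further facts. One is that every other node is reached by a path from node 1, which follows from (A4). The other is that $(x_t^i-x_s^1)^2\le S_t(x_s^1)$. This holds for a follower because $d_i\ge1$, and for the leader because the left side is zero. Both proofs therefore apply, and the common limit is $\lim_t x_t^1=\vartheta$. ∎

## 5. Unbalanced digraphs

The results of [9] proved above required no linear algebra. To remove the balance condition, we use the standard fact that an irreducible Markov chain on a finite set has a stationary distribution with positive entries.

**Corollary 7.** *Assume* (A1)–(A2).

(i) *If $G$ is strongly connected, then* (2) *gives mean square and strong consensus.*

(ii) *In the leader following model, if every follower is reached by a path from the leader, then all states converge to $\vartheta$ in mean square and a.s.*

*Proof.* (i) The chain that moves from $i$ to a uniformly chosen element of $\mathcal N_i$ is irreducible. Let $\pi$ be its stationary distribution, and put $c_i=\kappa\pi_i/d_i$, with $\kappa$ so large that every $c_i\ge1$. Stationarity means that
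$$\sum_{i:\,(k,i)\in\mathcal E}c_i=c_kd_k,\qquad k\in\mathcal N. \tag{7}$$
Redefine
$$S_t(z)=\sum_i c_id_i(x_t^i-z)^2,\qquad D_t=\sum_{(k,i)\in\mathcal E}c_i(x_t^i-x_t^k)^2,\qquad m=\sum_i c_id_i. \tag{8}$$
Multiply (4) by $c_i$ and sum over $i$. With (7) in place of balance, we obtain (3). Since $c_i\ge1$, the proofs of Theorems 4 and 5 are unchanged.

(ii) Adding the edges $(k,1)$ for all $k\ge2$ makes $G$ strongly connected. Take the numbers $c_i$ of this enlarged digraph, but define (8) with the original edges and degrees. For each follower $k$, (7) then holds with "$\le$" in the original digraph. Since $u_1=0$ for $z=\vartheta$, we again obtain (3) for this $z$, and we finish as in Theorem 6. ∎

## 6. Concluding remarks

The mean square consensus theorem of [9] follows from Lemma 3 and the single estimate (5). The only tools are convexity of the square, conditional expectation, and completeness of $L^2$. Connectivity serves only to pass from small differences along edges to small differences between all agents. It is never turned into a contraction such as (1), and the limit is obtained without first constructing a candidate for it.

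This economy has a cost. The proof does not identify the mean or variance of the limit, and it does not give sharp rates. It also uses $\sum a_t^2<\infty$, so it does not reprove the weak consensus result for more slowly decreasing step sizes [9, Corollary 22]. For general digraphs with a spanning tree and for switching topologies, we refer to [10, 8].
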